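# Learned Bayesian Cramér–Rao Bounds for One-Bit Measurements in Correlated Gaussian Noise: The Worst-Case Loss of Low-Degree Scores

Claude

*Autonomous unpublished manuscript*

**Abstract.** The learned Bayesian Cramér–Rao bound (LBCRB) is known to be accurate when the score model is close to the true score. We ask how wrong it can be otherwise in one of its main applications, $d$ one-bit measurements in correlated Gaussian noise. We consider scores that are polynomials in the bits, fitted with unlimited data and an exact prior score.

For degrees one and two, the learned bound exceeds the true bound by a factor of at most $O(d^2\log d)$, for every regular prior, every signal and every nonsingular noise covariance. An explicit example loses a factor $\Omega(d^2)$. At zero comparator offsets, the worst-case ratio of the Fisher informations is $\Theta(d^2)$. If the signal enters only one comparator, the loss is $O(d)$, and degree-$r$ scores can still lose a factor $\Omega(d/(r\log d)^3)$.

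## I. Introduction

The Bayesian Cramér–Rao bound (BCRB) limits the mean square error (MSE) of every estimator, but evaluating it requires the score of the statistical model. Crafts, Zhang and Zhao [2] learned the prior score from data. Habi, Messer and Bresler [1] also learned the measurement score, by Fisher score matching. One of their two main use cases is one-bit quantization in correlated Gaussian noise, where the likelihood is a high-dimensional orthant probability.

The error bounds in [1] require a small relative score error, and the consistency results there require a model that contains the true score. Making the learned quantity a valid lower bound is left as an open direction.

An older approach to the same model uses low-order moments of the bits. It gives lower bounds on the Fisher information [3]–[5], the simplest of which follows from the arcsine law [6]. These are the values that Fisher score matching returns over polynomials in the bits. They also cap the information in composite likelihoods [7].

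A lower bound on the information, however, gives an *upper* bound on the BCRB. A valid MSE bound needs the reverse inequality. Comparison with the unquantized measurement gives one, but its constant diverges as the noise covariance approaches singularity. We know of no earlier reverse inequality that is uniform in the covariance.

In this work we prove such an inequality and show that its exponent cannot be improved. The contributions, for $d$ bits and nonsingular Gaussian noise, are the following.

- At zero offsets, the Fisher information is at most $18d^2$ times its arcsine-law approximation.
- At arbitrary offsets the factor is $O(d^2\log d)$. This yields a valid MSE bound from the first two conditional moments of the bits, with no realizability assumption.
- In an explicit example, linear and quadratic scores lose a factor $\Omega(d^2)$ against a cubic score.
- For a signal confined to one comparator the loss is $O(d)$. An example shows that degree $r$ can lose $\Omega(d/(r\log d)^3)$.

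Thus a score network can improve on the classical approximation by a factor of order $d^2$ in this model and, up to a logarithm, by no more.

The upper bounds are geometric. One step turns a log-concave overlap estimate into an area bound. That idea comes from Zhang's projection inequality [8] and its restricted form in [9]. The second example uses the one-inclusion predictor of [10].

Section II gives the background and Section III states the problem. Section IV presents the upper bounds, Section V the examples, and Section VI the conclusions. The main proofs are in the appendices.

## II. Notation and Background

### A. Notations

The letters $c,C$ denote positive absolute constants that may change between lines, and $a\asymp b$ means $ca\le b\le Ca$. The standard normal density and distribution function are $\phi$ and $\Phi$. We write $\preceq$ for the positive semidefinite order and $\|\cdot\|_2$ for the $L^2$ norm of a random variable. Throughout, $d\ge2$.

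### B. The BCRB for One-Bit Measurements

One snapshot is
$$
X=\operatorname{sign}(Y)\in\{\pm1\}^d,\qquad Y=\mu+W,\qquad W\sim\mathcal N(0,\Sigma),\quad \Sigma\succ0 .
$$
Rescaling a coordinate of $Y$ does not change $X$, so we take $\Sigma=(\rho_{ij})$ to have unit diagonal. The offset vector $\mu=\mu(\theta)$ is a continuously differentiable function of the parameter, with Jacobian $J$. The model of [1, Sec. VI-C] is the case of affine $\mu$.

The score and Fisher information with respect to $\mu$ are
$$
S(x)=\nabla_\mu\log P(X=x)=\Sigma^{-1}E[W\mid X=x],\qquad F=E[SS^T]\preceq\Sigma^{-1}.
$$
Call a prior *regular* if the model satisfies the usual BCRB conditions [1, Sec. II] and the prior information $F_P$ is positive definite. The MSE matrix of any estimator based on $n$ conditionally independent snapshots is then at least
$$
V=\big(nE[J^TFJ]+F_P\big)^{-1}.
$$

### C. Score Matching with Low-Degree Scores

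With the exact prior score, the population Fisher score matching objective equals the mean square error of the score up to an additive constant [1, Thm. IV.1]. We work directly with this error.

Let $\Pi_r$ be the orthogonal projection, under the law of $X$ at $\mu$, onto polynomials of degree at most $r$ in the bits. Among degree-$r$ scores with arbitrary $\theta$-dependent coefficients, the best is $J^T\Pi_rS$. Its information and the resulting LBCRB are
$$
F_r=E[(\Pi_rS)(\Pi_rS)^T],\qquad V_r=\big(nE[J^TF_rJ]+F_P\big)^{-1}.
$$
Writing $\partial_u$ for the derivative in $\mu$ along $u$, we have
$$
u^TF_ru=\sup_{\deg f\le r}\frac{(\partial_uE f(X))^2}{E f(X)^2}. \tag{1}
$$
Hence $F_1\preceq F_2\preceq\dots\preceq F_d=F$. With $\phi_i=\phi(\mu_i)$,
$$
F_1=\Gamma^{-1},\qquad \Gamma_{ij}=\frac{\operatorname{Cov}(X_i,X_j)}{4\phi_i\phi_j}. \tag{2}
$$
At $\mu=0$, the arcsine law gives $\Gamma_{ij}=\arcsin\rho_{ij}$. At that point we also have $F_2=F_1$, because the law of $X$ is symmetric and $S$ is odd.

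## III. The Loss of a Low-Degree Score: Overview

> **Problem Statement.** Find the smallest $\kappa$, depending only on $d$ and $r$, such that $V_r\preceq\kappa V$ for every $\Sigma\succ0$, signal map $\mu$, regular prior and number of snapshots.

For such a $\kappa$, the matrix $V_r/\kappa$ is a valid MSE bound. Even the finiteness of $\kappa$ needs proof, since $F$ is unbounded over $\Sigma$ and rare sign patterns can carry most of the information. We obtain the following bounds.

| Score degree | Signal | Lower bound on $\kappa$ | Upper bound on $\kappa$ |
|---|---|---|---|
| $r=1,2$ | arbitrary | $cd^2$ | $Cd^2\log d$ |
| $1\le r<d$ | enters one comparator | $cd/(r\log d)^3$ | $Cd$ |

The exponent two has a geometric source. Sign patterns are the cells of an arrangement of $d$ hyperplanes. We control the nonlinear part of the score through two-dimensional sections of this arrangement, and such a section has only $O(d^2)$ cells.

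## IV. Theoretical Results

### A. Approximation Error

**Theorem IV.1 (Zero Offsets).** *For $\mu=0$ and every $\Sigma\succ0$,*
$$
F_1\preceq F\preceq 18d^2F_1 .
$$

**Theorem IV.2 (Arbitrary Offsets).** *For every $\mu\in\mathbb R^d$ and $\Sigma\succ0$,*
$$
F\preceq Cd^2\log d\cdot F_1,\qquad\text{and}\qquad F_{ii}\le Cd\,(F_1)_{ii}\ \text{ for all } i .
$$

The proofs are in Appendices B and C. The constants in Theorem IV.2 do not deteriorate when comparators saturate, so the inequalities can be averaged over any prior.

### B. A Valid Lower Bound

**Corollary IV.3.** *For every $\Sigma\succ0$, signal map, regular prior, $n\ge1$ and $r\ge1$,*
$$
\frac{V_r}{Cd^2\log d}\preceq V\preceq V_r .
$$
*If only one coordinate of $\mu$ depends on $\theta$, then $d^2\log d$ can be replaced by $d$.*

*Proof.* Apply Theorem IV.2 at $\mu(\theta)$, use $F_1\preceq F_r\preceq F$, average, add $F_P$ and invert. In the second case, $J^TFJ=F_{ii}\nabla\mu_i\nabla\mu_i^T$. ∎

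**Remark 1.** For scalar $\theta$, the same guarantee holds for any score class, such as a class of networks, that contains $J^T\Pi_1S$ and is closed under scalar multiplication. Let $s=J^TS$, and let $s_*$ minimize the score error over the class. Optimality under scaling gives $Es_*^2=Es^2-E(s_*-s)^2$. This quantity lies between $E[J^TF_1J]$ and $E[J^TFJ]$.

## V. Measurement Model Examples

Both examples have low-rank interference and weak independent noise:
$$
\Sigma_\eta=(1-\eta)\Sigma_0+\eta I,\qquad (\Sigma_0)_{ij}=a_i\cdot a_j,
$$
where the $a_i$ are unit vectors and $\eta>0$ is small.

### A. Three Interferers

Let $d\ge3$ and $m=\lfloor(d+1)/4\rfloor$. Obtain the $a_i\in\mathbb R^3$ by normalizing
$$
(-j/m,1,0),\qquad(-l/m,0,1),\qquad(-k/m,1,1), \tag{3}
$$
for $0\le j,l<m$ and $1\le k<2m$. The comparator with unit vector $(\alpha_0,\alpha_1,\alpha_2)$ receives the signal with gain $u_i=-\alpha_1\alpha_2(\alpha_1+\alpha_2)$. The remaining $d-4m+1$ comparators have independent noise and zero gain.

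**Theorem V.1 (Quadratic Loss).** *In this model, at $\mu=0$ and for all sufficiently small $\eta>0$,*
$$
u^TF_1u=u^TF_2u\le13,\qquad u^TF_3u\ge cd^2 .
$$

The proof is in Appendix D. It shows that the order in Theorem IV.1 is exact.

### B. One Signal Comparator and Many Noise References

**Theorem V.2 (Loss at Every Degree).** *For $1\le r<d$ there are $\Sigma\succ0$ and an index $i$ such that, at $\mu=0$,*
$$
(F_r)_{ii}\le C(r\log d)^2,\qquad F_{ii}\ge\frac{cd}{r\log d}.
$$

In this example the other comparators together predict the noise sign at comparator $i$ very well, but no low-degree polynomial can make full use of the prediction. The proof is in Appendix E.

Degree-$r$ polynomials include all sums of arbitrary functions of $r$ bits. The theorem therefore covers every composite likelihood built from $r$-bit marginals.

### C. Consequences for the Learned Bound

**Corollary V.3.** *There are models $X=\operatorname{sign}(A\theta+W)$ with $\theta\sim\mathcal N(0,1)$ and $\Sigma\succ0$, and snapshot counts $n$, for which*
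$$
V_1\ge V_2\ge cd^2V_3\ge cd^2V\qquad(d\ge3).
$$
*For each $1\le r<d$ there is also such a model and count, with a single nonzero entry in $A$, for which*
$$
V_r\ge \frac{cd}{(r\log d)^3}\,V .
$$

*Proof.* Take $A=\varepsilon u$, with $u$ from Theorem V.1 or $u=e_i$ from Theorem V.2. All sign patterns have positive probability, so each $F_r(\mu)$ is continuous. It is also bounded by $\Sigma^{-1}$. Let $n\to\infty$ and then $\varepsilon\to0$. By dominated convergence, $V_r/V_{r'}$ tends to $u^TF_{r'}(0)u/u^TF_r(0)u$. ∎

## VI. Conclusions

For one-bit measurements in nonsingular Gaussian noise, the population LBCRB is within a polynomial factor of the BCRB as soon as linear scores are allowed. For linear and quadratic scores the exponent of that factor is exactly two. For a signal in one comparator it is exactly one, at every fixed degree.

We do not know whether the logarithm in Theorem IV.2 is necessary. For fixed degree $r\ge3$ and arbitrary signals, our results leave the exponent between one and two. Errors from finite training data are not treated here.

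## Appendix

### A. Preliminaries

Write $W=\Sigma^{1/2}Z$ with $Z$ standard normal. Let $\lambda_i=\lambda_i(x)>0$ be the density at $0^+$ of $x_iY_i$ given $X=x$. Differentiating the orthant probability gives $S_i=x_i\lambda_i$.

Let $P_i$ and $E_i$ refer to the law given $Y_i=0$. Under this law, let $X^\pm$ be the sign vector with its $i$th entry set to $\pm1$. Since $P(X=x)\lambda_i(x)=\phi_iP_i(X_{-i}=x_{-i})$, every function $f$ satisfies
$$
E[\lambda_if(X)]=\phi_i\,E_i[f(X^+)+f(X^-)]. \tag{4}
$$

Marginals of log-concave functions are log-concave [11]. So $t\mapsto\log P(x_jY_j>t_j\ \forall j)$ is concave, and its gradient at $0$ is $-\lambda$. Hence
$$
P(x_jY_j>t_j\ \forall j\mid X=x)\le\exp\Big(-\sum_j\lambda_jt_j\Big),\qquad t\in[0,\infty)^d. \tag{5}
$$

Finally, the largest eigenvalue of $\Gamma^{1/2}F\Gamma^{1/2}$ is at most its trace, so
$$
F\preceq E[S^T\Gamma S]\cdot F_1 . \tag{6}
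$$

### B. Proof of Theorem IV.1

At $\mu=0$, the norm $|Z|$ is independent of $X$. Therefore $S^T\Sigma S=|E[Z\mid X]|^2\le d$. The elementary inequality $|\arcsin\rho-\frac\pi2\rho|\le\sqrt{1-\rho^2}$ then gives
$$
S^T\Gamma S\le\frac\pi2d+2\sum_{i<j}\lambda_i\lambda_j\sqrt{1-\rho_{ij}^2}. \tag{7}
$$

*Step 1: the sum is a mean area.* Let $G,G'$ be independent copies of $W$, and put $v_j=(G_j,G'_j)\in\mathbb R^2$. Consider the symmetric polygon
$$
K=\sum_j\lambda_j[-v_j/2,\,v_j/2].
$$
Its support function is $h(y)=\frac12\sum_j\lambda_j|y\cdot v_j|$, and its area is $|K|=\sum_{i<j}\lambda_i\lambda_j|\det(v_i,v_j)|$. A standard Gaussian $2\times2$ matrix has mean absolute determinant $1$. Thus the sum in (7) equals $E[\,|K|\mid X]$.

*Step 2: counting cells in a section.* Let
$$
D=\{y\in\mathbb R^2:\ \operatorname{sign}(W+y_1G+y_2G')=X\}.
$$
The rows of the $d\times3$ matrix $[W,G,G']$ define $d$ great circles. They cut the unit sphere into at most $d^2-d+2\le d^2$ cells. Let $\sigma(\xi)$ be the area of the cell containing $\xi$.

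The integral of $1/\sigma$ over the sphere is the number of cells, and the law of the arrangement is rotation invariant. So $E[1/\sigma(\xi)]\le d^2/(4\pi)$ for every fixed $\xi$.

Take $\xi=(1,0,0)$. If $|D|<\infty$, the open convex set $D$ is bounded. The cell of $\xi$ then lies in the open hemisphere around $\xi$, and $D$ is its central projection onto the tangent plane. This projection increases area. Whether or not $|D|$ is finite, we thus have $1/|D|\le1/\sigma(\xi)$, and
$$
E[1/|D|]\le d^2/(4\pi). \tag{8}
$$

*Step 3: comparing the two areas.* Put $\ell=\sum_jS_jv_j$. Applying (5) with $t_j=(-X_j\,y\cdot v_j)_+$ gives
$$
P(y\in D\mid X,G,G')\le\exp\big(-h(y)+\ell\cdot y/2\big).
$$

Suppose $\ell\in K$. Then $\ell\cdot y\le h(y)$, so
$$
E[\,|D|\mid X,G,G']\le\int_{\mathbb R^2} e^{-h(y)/2}dy=8|K^\circ|\le\frac{8\pi^2}{|K|}.
$$
Here $K^\circ=\{h\le1\}$, and we used the Blaschke–Santaló inequality $|K||K^\circ|\le\pi^2$ for symmetric planar convex bodies [12]. Jensen's inequality and (8) yield
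$$
E[\,|K|\,1\{\ell\in K\}]\le8\pi^2E[1/|D|]\le2\pi d^2 .
$$

Suppose $\ell\notin K$. Then $h(y)<|\ell|$ for some unit vector $y$, so $K$ lies in a strip of width $2|\ell|$. Hence $|K|\le2|\ell|\sum_j\lambda_j|v_j|$. We have $E[|\ell|^2\mid X]=2S^T\Sigma S\le2d$ and $E|v_j|^2=2$, while (4) gives $E\lambda_j=\sqrt{2/\pi}$. By Cauchy–Schwarz,
$$
E[\,|K|\,1\{\ell\notin K\}]\le4\sqrt{2/\pi}\,d^{3/2}.
$$

Substituting both bounds into (7) gives
$$
E[S^T\Gamma S]\le\frac\pi2d+4\pi d^2+8\sqrt{2/\pi}\,d^{3/2}\le18d^2 .
$$
Now apply (6). ∎

### C. Proof of Theorem IV.2

With offsets, the diagonal entries of $\Gamma$ can differ greatly in size, so we treat one comparator at a time. Put
$$
\beta_i=1+|\mu_i|,\qquad \pi_i=\Phi(-|\mu_i|)\asymp\frac{\phi_i}{\beta_i},\qquad \omega_i=\Gamma_{ii}\asymp\frac1{\beta_i\phi_i},
$$
$$
e_{ij}=\min_\pm\|Y_i\pm Y_j\|_2,\qquad \Delta_{ij}=\min(1,\beta_ie_{ij}),
$$
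$$
b_{ij}^2=E_i[Y_j^2]=1-\rho_{ij}^2+(\mu_j-\rho_{ij}\mu_i)^2 .
$$
The distances $e_{ij}$ satisfy the triangle inequality.

**Lemma C.1 (Bit Covariances).**

1. *If $\Delta_{ij}<1$, then $\beta_i/2\le\beta_j\le2\beta_i$, $\omega_j\asymp\omega_i$, and $\min_\pm P(X_i\ne\pm X_j)\le C\phi_ie_{ij}$.*
2. *$|\Gamma_{ij}-\rho_{ij}\omega_i|\le C\omega_i\Delta_{ij}$.*
3. *$\Delta_{ij}\le3\beta_ib_{ij}$.*

*Proof.* The claims are unchanged when $Y_j$ is replaced by $-Y_j$. We drop the subscripts on $e,b,\rho$.

(1) We may assume $e=\|Y_i-Y_j\|_2<1/\beta_i$, so that $e^2=2(1-\rho)+(\mu_i-\mu_j)^2$. Then $|\mu_i-\mu_j|\le e$ and $|\log(\phi_i/\phi_j)|\le\beta_ie$. This gives the first two assertions.

For $t\in[0,1]$ let $U_t=(1-t)Y_i+tY_j$. Its variance lies in $[3/4,1]$ and its mean is within $e$ of $\mu_i$. Its density at $0$ is therefore at most $C\phi_i$. Also $|\operatorname{Cov}(Y_j-Y_i,U_t)|\le e^2/2$, so
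$$
E[\,|Y_j-Y_i|\mid U_t=0]\le2e+e^2\beta_i\le3e .
$$
By Rice's formula [13], the expected number of zeros of $U_t$ on $[0,1]$ is the integral of this density times this conditional mean. That expected number equals $P(X_i\neq X_j)$.

(2) If $\Delta_{ij}<1$, choose the sign as in (1). Then $\Gamma_{ij}=\omega_i\phi_i/\phi_j+O(e/\phi_i)$. Moreover $\phi_i/\phi_j=1+O(\beta_ie)$, $\rho=1-O(e^2)$ and $e/\phi_i\asymp\omega_i\beta_ie$, which proves the claim.

If $\Delta_{ij}=1$, use
$$
|\Gamma_{ij}|\le\frac{\min(\pi_i,\pi_j)}{\phi_i\phi_j}\le\frac{C}{\beta_i\phi_i}.
$$
The last step follows from $\pi_i/\phi_j\le\pi_i/\phi_i$ when $|\mu_j|\le|\mu_i|$, and from $\pi_j/\phi_j\le C/\beta_j$ otherwise.

(3) We may assume $\beta_ib\le1$ and $\rho\ge0$. Then $1-\rho\le b^2$ and $|\mu_j-\mu_i|\le b+b^2|\mu_i|\le2b$. Hence $e^2\le6b^2$. ∎

**Lemma C.2 (Boundary Layers).** *Let $\zeta$ be standard normal in $\mathbb R^{d-1}$. Consider at most $d$ distinct hyperplanes $H_j=\{z:t_j+\nu_j\cdot z=0\}$ with $|\nu_j|=1$, and let*
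$$
\tau=\min_j\frac{|t_j+\nu_j\cdot\zeta|}{\sqrt{1+t_j^2}} .
$$
*Each cell $Q$ of the arrangement can be assigned a number $R(Q)>0$ so that*
$$
P\big(\tau\ge1/R(Q)\mid\zeta\in Q\big)\ge\tfrac12,\qquad \sum_QP(\zeta\in Q)R(Q)\le Cd .
$$

*Proof.* Let $p$ be the density of $\zeta$, and define by surface integrals
$$
M(Q)=\sum_j(1+|t_j|)\int_{H_j\cap\partial Q}e^{|z|^2/(4d)}p(z)\,dz .
$$
The integral over all of $H_j$ equals $\phi(t_j)e^{t_j^2/(4d)}(1-\frac1{2d})^{-(d-2)/2}$. Almost every point of $H_j$ borders two cells, so $\sum_QM(Q)\le Cd$.

Let $t\le1/(8d)$, and suppose that $\zeta\in Q$ and $\tau<t$. Then, for some $j$, one of two cases holds.

- $|t_j+\nu_j\cdot\zeta|<2t$. Projecting onto the nearest facet gives $\zeta=z+s\nu$, where $z\in\partial Q$, $\nu$ is the inward normal and $0<s<2t$. This parametrization has Jacobian $1$, and $p(\zeta)\le e^{2t|z|}p(z)$.
- $|t_j+\nu_j\cdot\zeta|<2t|t_j|$. Then $\zeta/s'\in H_j$ for some $s'$ with $|s'-1|<2t$. Hence $\zeta=sz$ with $z\in\partial Q$ and $|s-1|<2t$. On a facet in $H_l$ this parametrization has Jacobian $s^{d-2}|t_l|\le C|t_l|$, and $p(\zeta)\le e^{2t|z|^2}p(z)$.

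Integrating over both parametrizations gives $P(\zeta\in Q,\ \tau<t)\le C_0\,t\,M(Q)$ for an absolute constant $C_0$. Take $R(Q)=8d+2C_0M(Q)/P(\zeta\in Q)$. ∎

Now define the following functions of the sign pattern:
$$
\gamma=E[\,|Z|\mid X],\qquad\Lambda=\gamma+\sum_j\lambda_j,\qquad B_i=\gamma+\sum_j\lambda_j\Delta_{ij},\qquad L_i=\log\frac{8\Lambda}{\lambda_i}>1,
$$
and put $N_i=\omega_i\lambda_iB_i/L_i$.

**Lemma C.3 (Facet Inequality).** *$E N_i\le Cd$ for every $i$.*

*Proof.* *The term $\gamma$.* The event $X=x$ corresponds to a convex set of values of $Z$. Let $z_*$ be the point of its closure nearest to the origin. The divergence theorem gives $E[d-Z\cdot(Z-z_*)\mid X=x]\ge0$, because the boundary flux is nonnegative by convexity. Also $z_*\cdot(Z-z_*)\ge0$ on this set. Thus $E[|Z-z_*|^2\mid X=x]\le d$, and $\gamma(x)\le|z_*|+\sqrt d$.

Under $P_i$, the point $Z$ lies in the closures of the sets for both $X^+$ and $X^-$. By (4),
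$$
\omega_iE[\lambda_i\gamma]\le2\omega_i\phi_i\big(E_i|Z|+\sqrt d\big)\le2\omega_i\phi_i\big(|\mu_i|+2\sqrt d\big)\le C\sqrt d. \tag{9}
$$

*The other terms.* Fix $x$, and put
$$
h=\sum_{j\ne i}\lambda_jb_{ij},\qquad \tau=\min_{j\ne i}|Y_j|/b_{ij}.
$$
For $s,t\ge0$, define $q$ by
$$
q(s,t)\,ds=P\big(x_iY_i\in ds,\ x_jY_j\ge tb_{ij}\ \forall j\ne i\ \big|\ X=x\big).
$$
The function $q$ is log-concave by [11], and (5) gives $\int_0^\infty q(s,t)\,ds\le e^{-ht}$.

We claim that $q(s,0)\le\Lambda$. Differentiate the conditional density of $Y$ given $X=x$, as a distribution, along the $i$th column of $\Sigma$. The interior part has total mass $E[\,|W_i|\mid X=x]\le\gamma$. The part on facet $j$ has mass $|\rho_{ij}|\lambda_j$. The $i$th entry of the column is $1$, so the conditional density of $Y_i$ has total variation at most $\Lambda$. This proves the claim.

By log-concavity,
$$
q(s/2,t/2)\ge\sqrt{q(s,0)\,q(0,t)}\ge q(s,0)\sqrt{q(0,t)/\Lambda}.
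$$
Integrating over $s$ gives $2e^{-ht/2}\ge\sqrt{q(0,t)/\Lambda}$. Therefore
$$
P_i(\tau\ge t\mid X_{-i}=x_{-i})=\frac{q(0,t)}{\lambda_i}\le\frac{4\Lambda}{\lambda_i}e^{-ht}. \tag{10}
$$

Under $P_i$ we can write $Y_j=\sqrt{1-\rho_{ij}^2}\,(t_j+\nu_j\cdot\zeta)$ for $j\neq i$, and then $b_{ij}^2=(1-\rho_{ij}^2)(1+t_j^2)$. So $\tau$ is the variable of Lemma C.2, with cells indexed by $x_{-i}$.

Taking $t=1/R(x_{-i})$ in (10) yields $h/L_i\le R(x_{-i})$. By (4), $E[\lambda_ih/L_i]\le Cd\,\phi_i$. Lemma C.1(3) gives $B_i\le\gamma+3\beta_ih$. Since $\omega_i\beta_i\phi_i\asymp1$, these bounds and (9) prove the lemma. ∎

*Proof of the matrix bound.* By (6) and Lemma C.3, it suffices to show that for every sign pattern
$$
T:=S^T\Gamma S\le C\log d\sum_iN_i. \tag{11}
$$
We have $|(\Sigma S)_i|=|E[W_i\mid X]|\le\gamma$. Lemma C.1(2) and Cauchy–Schwarz give, respectively,
$$
|(\Gamma S)_i|\le C\omega_iB_i,\qquad|(\Gamma S)_i|\le\sqrt{\omega_iT}.
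$$
In the sum $T=\sum_iS_i(\Gamma S)_i$, the indices with $\lambda_i\sqrt{\omega_i}\le\sqrt T/(2d)$ contribute at most $T/2$. For every other index, $|(\Gamma S)_i|\le2d\,\omega_i\lambda_i$. Hence
$$
T\le C\sum_iT_i,\qquad T_i=\omega_i\lambda_i\min(B_i,d\lambda_i).
$$

Split the indices into three groups.

1. *Indices with $\lambda_i\ge\Lambda/(4d)$, forming a set $\mathcal A$.* Here $L_i\le\log(32d)$, so $T_i\le\omega_i\lambda_iB_i\le CN_i\log d$.

2. *Other indices with $B_i\ge\Lambda/(4d)$.* Put $y=B_i/(d\lambda_i)$. Then $L_i\le\log(32d^2y)$, so $T_i/N_i=\min(1,1/y)L_i\le C\log d$.

3. *The remaining indices, forming a set $\mathcal R$.* Suppose $\mathcal R$ is nonempty. Then $\gamma<\Lambda/4$, and so $\sum_{k\in\mathcal A}\lambda_k\ge\Lambda/2$.

   Fix $k\in\mathcal A$. Every $i\in\mathcal R$ has $\Delta_{ik}<1$, since otherwise $B_i\ge\lambda_k$. Lemma C.1(1) and the triangle inequality then give $\omega_i\le C\omega_k$ and $\Delta_{ij}\le2\Delta_{ki}+2\Delta_{kj}$ for all $j$. Thus $B_i\le2\Lambda\Delta_{ki}+2B_k$, and
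   $$
   \sum_{i\in\mathcal R}T_i\le C\omega_k\sum_{i\in\mathcal R}\lambda_i(\Lambda\Delta_{ki}+B_k)\le C\omega_k\Lambda B_k .
   $$
   Averaging over $k\in\mathcal A$ with weights proportional to $\lambda_k$ bounds this by $C\sum_{k\in\mathcal A}\omega_k\lambda_kB_k$. That sum was bounded in the first group.

This proves (11).

*Proof of the diagonal bound.* Fix $i$ and let $\Delta=\min_{j\ne i}\Delta_{ij}>0$. From $|(\Sigma S)_i|\le\gamma$ we get $\lambda_i\le\gamma+\sum_{j\ne i}\lambda_j$, and hence $\Lambda\le2B_i/\Delta$. Since $\lambda_iL_i\le8\Lambda$, Lemma C.3 gives
$$
F_{ii}=E\lambda_i^2\le\frac{16\,EN_i}{\omega_i\Delta}\le\frac{Cd}{\omega_i\Delta}.
$$
It remains to show that $(F_1)_{ii}\ge c/(\omega_i\Delta)$. If $\Delta=1$, take $f=X_i-EX_i$ in (1). Otherwise take $f=X_i\mp X_j$ for the minimizing $j$. Its mean has derivative $2\phi_i$ in $\mu_i$, and $Ef^2\le C\phi_ie_{ij}$ by Lemma C.1(1). So $(F_1)_{ii}\ge c\phi_i/e_{ij}\ge c/(\omega_i\Delta)$. ∎

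### D. Proof of Theorem V.1

The independent comparators with zero gain play no role, and we omit them.

*Linear and quadratic scores.* The power series of $\arcsin$ has nonnegative coefficients, and its cubic coefficient is $1/6$. By the Schur product theorem,
$$
\Gamma\succeq\tfrac16(1-\eta)^3\big((a_i\cdot a_j)^3\big)_{ij}.
$$
Let $\mathbf e_0,\mathbf e_1,\mathbf e_2$ be the standard basis of $\mathbb R^3$. Then $u_i=\langle\mathcal T,a_i^{\otimes3}\rangle$, where $\mathcal T=-\mathbf e_1\otimes\mathbf e_2\otimes(\mathbf e_1+\mathbf e_2)$ has squared norm $2$. For every $w$,
$$
(w\cdot u)^2\le2\Big|\sum_iw_ia_i^{\otimes3}\Big|^2\le12(1-\eta)^{-3}\,w^T\Gamma w .
$$
Hence $u^TF_2u=u^TF_1u=u^T\Gamma^{-1}u\le13$ for small $\eta$.

*A cubic score.* First let $\eta=0$, so that $W_i=a_i\cdot Z$ with $Z=(Z_0,Z_1,Z_2)$ standard normal. Let $\mathcal E_{jl}$ be the event that the three comparators in (3) with indices $j$, $l$ and $k=j+l+1$ output $(+,+,-)$. The function $f=\sum_{j,l}1_{\mathcal E_{jl}}$ has degree three.

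At $\mu=0$, the event $\mathcal E_{jl}$ says that $Z_0>0$ and that $(x,y)=(Z_1,Z_2)/Z_0$ satisfies
$$
x>j/m,\qquad y>l/m,\qquad x+y<(j+l+1)/m .
$$
These triangles are disjoint, and their union $U\subset[0,1]^2$ has area $1/2$. So $Ef^2\le1$ and
$$
E[Z_0f]=\int_U\frac{2\,dx\,dy}{(2\pi)^{3/2}(1+x^2+y^2)^2}\ge c .
$$

Now set $\mu=\theta u$. The first two comparators are unaffected. The unnormalized input of the third changes by $-\theta\delta$, where $\delta=2/(2+k^2/m^2)\ge1/3$. For these three comparators, this is the same as translating $Z$ by $\theta m\delta\,(1,j/m,l/m)$. All coordinates of $Z$ are positive on $\mathcal E_{jl}$, so
$$
\partial_uP(\mathcal E_{jl})=m\delta\,E\big[(Z_0+\tfrac jmZ_1+\tfrac lmZ_2)1_{\mathcal E_{jl}}\big]\ge\tfrac m3E[Z_01_{\mathcal E_{jl}}].
$$
Summing over $j,l$ gives $\partial_uEf\ge cm$.

Each of these triples has a nonsingular covariance at $\eta=0$, so $\partial_uEf$ is continuous in $\eta$ there. The same holds for $Ef^2$, because the signs converge almost surely as the independent noise vanishes. For small $\eta>0$, (1) therefore gives $u^TF_3u\ge cm^2\ge c'd^2$. ∎

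### E. Proof of Theorem V.2

By the restricted isometry property of random sign matrices [14], there are unit vectors $a_1,\dots,a_d\in\mathbb R^k$, with $k\le Cr\log d$, such that every principal submatrix of $\Sigma_0$ of order at most $r+1$ is $\succeq I/2$. The matrices $\Sigma_\eta$ inherit this property.

*Step 1: the true information is large.* The sign patterns $(\operatorname{sign}(a_j\cdot z))_j$ form a family of VC dimension at most $k$. For any such family, the one-inclusion theorem [10] provides predictors $\hat x_j(x_{-j})\in\{\pm1\}$ that err in at most $k$ coordinates of each member.

Hence some index $i$ has error probability at most $k/d$ when $\eta=0$, and at most $2k/d$ for small $\eta>0$. Fix such $i$ and $\eta$. For $f=X_i-\hat x_i(X_{-i})$ we have $\partial_{\mu_i}Ef=2\phi(0)$ and $Ef^2\le8k/d$. By (1),
$$
F_{ii}\ge \frac{d}{4\pi k}.
$$

*Step 2: coefficients of low-degree polynomials.* Let $f=\sum_{|I|\le r}c_IX^I$ with $Ef^2=1$, where $X^I=\prod_{j\in I}X_j$. We show that
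$$
\sum_I|c_I|\le d^{Cr}. \tag{12}
$$
Fix $I$ with $|I|\le r$, and put $W^\perp=W-E[W\mid W_I]$. This vector is independent of $W_I$. For $j\notin I$, the submatrix condition gives
$$
\operatorname{Var}W_j^\perp\ge\tfrac12,\qquad |E[W_j\mid W_I]|\le\sqrt2\,|W_I| .
$$
In particular, the event $\mathcal G=\{|W_j^\perp|\ge1/(4d)\ \forall j\notin I\}$ has probability at least $1/2$.

For each $\epsilon\in\{\pm1\}^I$, the box $\{0<\epsilon_jW_j<1/(8d^2)\ \forall j\in I\}$ has probability at least $(c/d^2)^r$. On its intersection with $\mathcal G$, we have $X_I=\epsilon$ and $X_{I^c}=\operatorname{sign}W_{I^c}^\perp$. Therefore
$$
E\big[\,|f(\epsilon,\operatorname{sign}W_{I^c}^\perp)|\ \big|\ \mathcal G\big]\le \alpha:=2(Cd^2)^r .
$$
Average over $\epsilon$ against the signs $\prod_{j\in I}\epsilon_j$. It follows that some sign vector $x$ satisfies $|\sum_{I'\supseteq I}c_{I'}x^{I'\setminus I}|\le \alpha$. Thus
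$$
|c_I|\le \alpha+\sum_{I'\supsetneq I}|c_{I'}| .
$$
Downward induction on $|I|$ gives $|c_I|\le \alpha(2d)^{r-|I|}$, which implies (12).

*Step 3: the degree-$r$ information is small.* Let $f_\pm$ be $f$ with its $i$th argument fixed to $\pm1$, and put $q_\pm(y)=E[f_\pm(X_{-i})\mid W_i=y]$. Then
$$
\partial_{\mu_i}Ef=\phi(0)\big(q_+(0)-q_-(0)\big),\qquad\int_0^1q_\pm(\pm y)^2\,dy\le\frac1{\phi(1)}, \tag{13}
$$
where the inequality follows from Jensen's inequality and $Ef^2=1$.

Let $i\notin I$ and $|I|\le r$. Given $W_i=y$, the vector $W_I$ is $\mathcal N(y\varrho,\Sigma')$ for a fixed vector $\varrho$ and matrix $\Sigma'$. These satisfy
$$
1+\varrho^T\Sigma'^{-1}\varrho=\big((\Sigma_{I\cup\{i\}})^{-1}\big)_{ii}\le2 .
$$
Inserting complex $y$ into this Gaussian density shows that $E[X^I\mid W_i=y]$ extends to an entire function of modulus at most $e^{(\operatorname{Im}y)^2/2}$. By (12), $|q_\pm|\le d^{Cr}$ on the disc $|y|\le2$.

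By Cauchy's estimates, the Taylor polynomial $p_\pm$ of $q_\pm$ of some degree $m\le Cr\log d$ is within $1$ of $q_\pm$ on $[-1,1]$. Expansion in Legendre polynomials shows that every polynomial $p$ of degree $m$ satisfies $|p(0)|\le(m+1)\|p\|_{L^2[0,1]}$. Together with (13), this gives
$$
|q_\pm(0)|=|p_\pm(0)|\le Cr\log d .
$$
Hence $|\partial_{\mu_i}Ef|\le Cr\log d$, and (1) yields $(F_r)_{ii}\le C(r\log d)^2$. ∎
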